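# Optimal Coordination of Value-Maximizing Bidders without Harming Any Bidder

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan, Zhang, Feng and Lin (ICML 2026) showed that auto-bidders with Return-on-Spend (RoS) constraints benefit from letting only the highest-value member of their coalition bid. Their per-bidder guarantee needs identically distributed values, their value guarantee is asymptotic, and their optimality result needs a coalition that can afford every item. They asked for a mechanism that helps every member of a heterogeneous coalition.

We give such a mechanism. On every sample path and at every time, each bidder has at least the value and the utility that independent bidding would have given her. For mirror-descent bidders with unknown, heterogeneous, full-support distributions, the total value over $T$ rounds is within $o(T)$ of the best mechanism that harms nobody in expectation over windows of $W=o(T/\log^2T)$ rounds. Under a margin condition the regret is $\tilde O(\sqrt{WT})$, which is tight up to logarithms. Unless one bidder dominates the market, every bidder can gain $\Omega(T)$ in both value and utility.

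## 1 Introduction

Advertisers commonly delegate their bids to auto-bidders, which maximize value subject to an RoS constraint. An agency that manages several auto-bidders can lower their prices by keeping them from bidding against one another. A client has reason to accept this arrangement only if it serves her at least as well as independent bidding.

Guan et al. [8] studied the rule in which only the highest-value member bids. For i.i.d. values they proved three results.

- Each bidder's expected utility improves for all overbidding algorithms if and only if a distributional quantity $\Delta$ is nonnegative (their Theorem 3.1).
- For mirror-descent algorithms, the average total value weakly improves as $T\to\infty$ (their Theorem 4.1).
- If $\Delta\ge0$, this value is asymptotically optimal (their Theorem 4.2).

For non-identical distributions they obtained guarantees on coalition totals, under further conditions. They left open how to benefit each individual bidder in that case, and which mechanism is best when their conditions fail.

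In this work, we address both questions. Avoiding harm is easy by itself, since a coordinator can simulate independent bidding and submit only the highest simulated bid. But this creates no value. Optimal value requires moving items between bidders, which puts some bidder at risk, and the simulated dynamics need not converge.

Our contributions are the following.

We first allow arbitrary algorithms and correlated values. We give a mechanism under which no bidder ever falls more than $O(\sqrt{WT\log(NT)})$ behind independent bidding, where $N$ is the number of bidders. Its expected total value is within an additive $3$ of every mechanism that is harmless on windows of length $W$ (Theorem 3.1).

Our main result removes this allowance (Theorem 4.1). **No bidder ever falls behind in value or utility, and the total value remains asymptotically optimal.** The assumptions cover every mirror-descent algorithm of [8], with heterogeneous distributions and no condition on $\Delta$. If the independent dynamics have stable time averages, optimality holds against all mechanisms that harm nobody in expectation at time $T$ (Corollary 4.1).

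We then show that every mirror-descent bidder can gain $\Omega(T)$ in both value and utility whenever no bidder dominates the market, a condition that always holds for i.i.d. values (Theorem 5.1). Finally, we prove matching lower bounds (Theorem 6.1).

Our mechanisms differ from the highest-value rule, and they run black-box copies of the bidders' algorithms. The optimality results assume that the outside bid is revealed after each round. Exact dominance with linear gains needs only the coalition's own allocations and payments.

### 1.1 Related Work

Sending one representative to a second-price auction goes back to Graham and Marshall [7]. Besides [8], the closest work is by Chen et al. [4], who coordinate budget-constrained utility maximizers by simulating their independent dynamics. They obtain asymptotic per-bidder guarantees under a monotonicity condition that forces convergence, and optimality in the symmetric case. We take the simulation idea from them. We avoid convergence assumptions because RoS dynamics can cycle [14] or be chaotic [1].

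Our bids have the Lagrangian form used in [2, 6], and Feng et al. [6] also build up slack before running an approximately feasible algorithm. Algorithm 1 combines a frame-based drift argument, as in Neely [13], with the Prod update [3]. Window benchmarks appear in [10, 13], and the difficulty of whole-horizon benchmarks was identified in [11]. Following the gradient of a potential is standard in approachability [9]. Learning while staying close to one baseline, with a positive allowance, is studied in [5, 15].

Here $2N$ constraints must hold with no allowance, and there may be no strictly feasible policy. The main new step shows that the coalition either compounds a small surplus into a large one for everybody, or had almost nothing to gain (Lemmas 4.2 and 4.3).

## 2 Model: Coordination against an Independent Benchmark

**Repeated Second-Price Auctions.** There are $N\ge2$ bidders and $T$ rounds. Value vectors $v_t\in[0,1]^N$ are i.i.d. from a joint distribution $F$. Outside bids $d_t\in[0,1]$ are i.i.d. from $D$, independently of the values. The upper bound $1$ need not be tight.

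A zero bid means abstention. The highest positive coalition bid wins if it is at least $d_t$, with internal ties broken by index. The winner pays the largest competing bid, and her utility is value minus payment. The RoS constraint asks for nonnegative total utility, so higher utility means less violation.

**Independent and Coordinated Bidding.** In the *independent run*, bidder $i$ follows a possibly randomized algorithm $A_i$ that sees her own values, allocations and payments. In round $t$ of this run, the *leader* $o_t$ places the highest bid $\beta_t$. The second-highest bid is $\beta_t'$.

A *coordination mechanism* sees $v_t$, chooses the bids, and then sees $d_t$. It can therefore simulate the independent run on the same inputs. We write $V_{i,t}$ and $U_{i,t}$ for bidder $i$'s cumulative value and utility under the mechanism, and $V^I_{i,t}$ and $U^I_{i,t}$ for those in the independent run. The history $\mathcal F_t$ consists of the values, outside bids and independent bids up to round $t$.

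**Surplus.** Dropping all but the highest bid preserves the allocation and cannot raise the price. It thus suffices to consider *actions* $a=(i,b)$, in which bidder $i$ alone bids $b$.

Outcomes are vectors in $\mathbb R^{2N}$, with a value coordinate and a utility coordinate for each bidder. Let $\mathbf 1_V$ be the indicator of the value coordinates. Given an outside bid $d$, let $y_t(a,d)$ be the outcome of action $a$, and let $z_t(d)$ be the independent outcome with its price truncated at $1$. The *surplus* is
$$\delta_t(a,d)=y_t(a,d)-z_t(d)\in[-2,2]^{2N}.$$
We write $\delta_t$ for its realized value. A bar denotes expectation over $d\sim D$ alone.

If the platform caps bids, we scale the cap to $1$ and truncation has no effect. Otherwise truncation can only overstate independent utility. Our dominance guarantees then hold for the true utilities, while the benchmark below is held to the truncated ones.

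To *copy* is to play $(o_t,\beta_t)$. Its surplus is zero except in the leader's utility coordinate, where it equals the *saving* $(\min\{\beta_t',1\}-d)_+$.

**Allowance and Regret.** A mechanism has *allowance* $K$ if, for all algorithms, all input sequences, and all $i$ and $t$,
$$V_{i,t}\ge V^I_{i,t}-K\qquad\text{and}\qquad U_{i,t}\ge U^I_{i,t}-K.$$
Its *gain* is $\mathbb E\sum_i(V_{i,T}-V^I_{i,T})$. Split the horizon into consecutive windows of length $W$, the last possibly shorter. Let $\mathcal F_J$ be the history before window $J$.

**Definition 2.1.** A mechanism $\mathcal G$ is *$W$-harmless* if $\mathbb E[\sum_{t\in J}\delta_t^{\mathcal G}\mid\mathcal F_J]\ge0$ coordinatewise for every window $J$. It may know $F$, $D$ and the algorithms. Let $\mathrm{OPT}_W$ be the supremum of the gains of such mechanisms. The *regret* of a mechanism is $\mathrm{OPT}_W$ minus its gain.

Throughout, $L=\ln(4NT^2)$ and $K=13\sqrt{WTL}$. In the upper bounds we assume $4WL\le T$.

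## 3 Coordination Is Optimal with a Small Allowance

In this section, the algorithms and distributions are arbitrary.

Let $\hat D_t$ be the empirical distribution of $d_1,\dots,d_{t-1}$, with $\hat D_1$ arbitrary. A hat denotes expectation over $d\sim\hat D_t$. Put $\varepsilon_t=\min\{1,\sqrt{L/t}\}$, so that $\sum_t\varepsilon_t\le2\sqrt{LT}$.

By the Dvoretzky–Kiefer–Wolfowitz inequality [12], an empirical distribution function from $n$ samples has uniform error above $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$. Hence, except with probability $1/T$,
$$\|\hat D_t-D\|_\infty\le\varepsilon_t\quad\text{for all }t.\tag{1}$$
When bounding regret, we analyze the *idealized* mechanism, which replaces $\hat D_t$ by $D$ whenever the error exceeds $\varepsilon_t$. It satisfies (1) surely, and its gain differs from the real gain by at most $1$.

Let $w=(p,q)$ be positive weights on values and utilities. Define
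$$\Gamma_t(w)=\sup_a w\cdot\bar\delta_t(a)\ge0,\qquad a^i=\big(i,(1+p_i/q_i)v_{i,t}\big).$$
Let $\mathrm{BR}_t(w)$ be the action among $a^1,\dots,a^N$ that maximizes $w\cdot\hat\delta_t(a)$, and let $\hat\Gamma_t(w)$ be this maximum.

**Lemma 3.1.** *Assume (1) and let $a=\mathrm{BR}_t(w)$. Then $w\cdot\bar\delta_t(a)\ge\Gamma_t(w)-2\varepsilon_t\max_iq_i$. If $\|w\|_1=1$, then $\hat\Gamma_t(w)$ is within $3\varepsilon_t$ of both $\Gamma_t(w)$ and $w\cdot\bar\delta_t(a)$.*

The proof is in Appendix A.

> **Algorithm 1: Weighted Coordination**
>
> Set $\eta=\sqrt{L/(16WT)}$ and $w=\frac{\eta}{2N}\mathbf 1$. For each window $J$:
>
> 1. In each round $t\in J$, play $\mathrm{BR}_t(w+\mathbf 1_V)$.
> 2. Put $Y=\sum_{t\in J}(\delta_t+2\varepsilon_t\mathbf 1)$ and update $w_k\leftarrow w_k(1-\eta Y_k)$ for every $k$.
> 3. If a coordinate of the surplus accumulated by this algorithm is below $-12\sqrt{WTL}$, copy in all remaining rounds.

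**Theorem 3.1.** *Algorithm 1 has allowance $K$. For all $F$, $D$ and $A_1,\dots,A_N$, its regret is at most $3$.*

**Corollary 3.1.** *Run Algorithm 1 with $W=1$ against algorithms that always abstain. Every RoS violation is surely at most $13\sqrt{TL}$. The expected total value is at most $3$ below that of any mechanism with $\mathbb E\,U_{i,T}\ge0$ for all $i$.*

*Proof.* Call a rule *stationary* if it randomizes over actions as a fixed function of the current values. The average expected outcome of any mechanism is attained by a stationary rule: draw a uniform round, simulate a fresh history up to that round, and act as the mechanism would on the current values. For a mechanism with $\mathbb E\,U_{i,T}\ge0$ for all $i$, this rule is $1$-harmless. ∎

Under the hypotheses of Theorem 4.2 or 5.2 of [8], buying every item for its highest-value bidder gives each bidder nonnegative expected utility. Corollary 3.1 then gives total value at least $T\,\mathbb E\max_iv_i-3$.

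### 3.1 Proof of Theorem 3.1

A window lowers a surplus coordinate by at most $2W\le\sqrt{WTL}$, and copying never lowers one. Step 3 therefore gives allowance $K$.

For regret, consider the idealized algorithm without step 3. Since $\eta|Y_k|\le4\eta W\le1/2$, the weights stay positive. Let $\Phi=\|w\|_1/\eta$, which starts at $1$ and changes by $-w\cdot Y$ in a window. Let $G_J=\mathbf 1_V\cdot\sum_{t\in J}\delta_t$. Then
$$G_J-\Delta\Phi=\sum_{t\in J}\big((w+\mathbf 1_V)\cdot\delta_t+2\varepsilon_t\|w\|_1\big).$$
Adding $\mathbf 1_V$ leaves the utility weights unchanged. Lemma 3.1 thus gives, for every $W$-harmless $\mathcal G$,
$$\mathbb E[G_J-\Delta\Phi\mid\mathcal F_J]\ \ge\ (w+\mathbf 1_V)\cdot\mathbb E\Big[\sum_{t\in J}\delta_t^{\mathcal G}\,\Big|\,\mathcal F_J\Big]\ \ge\ \mathbb E[G_J^{\mathcal G}\mid\mathcal F_J]\ \ge\ 0.\tag{2}$$
Summing over windows shows that the regret is at most $1$.

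Copying is $W$-harmless, so (2) also shows that $\Phi+T-\sum_JG_J$, with the sum over completed windows, is a nonnegative supermartingale. By Ville's inequality, $\Phi$ reaches $2T^2$ with probability at most $1/T$.

While $\Phi<2T^2$, we have $\prod(1-\eta Y_k)<e^L$ for every $k$, with the product over completed windows. Using $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$ and $\eta^2\sum Y_k^2\le16\eta^2WT=L$, we get
$$\sum Y_k>-2L/\eta=-8\sqrt{WTL}.$$
Removing the terms $2\varepsilon_t$ costs at most $4\sqrt{LT}$. So step 3 is triggered with probability at most $1/T$, and it costs at most $1$ in gain. The idealized regret is therefore at most $2$, and the real regret is at most $3$. ∎

The same proof applies, conditionally on the past, when Algorithm 1 starts at a later window with unchanged parameters.

## 4 Coordination Is Optimal with No Allowance

In this section, the coalition earns the allowance before using it. Define the *margin*
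$$\mu=\min_i\mathbb E_{d\sim D}(v_i-d)_+,$$
a function of the value vector, and write $\mu_t$ for its value in round $t$. For $c\in(0,1]$, call round $t$ *$c$-contested* if
$$\mathbb E\big[\mu_t\,\mathbb I\{o_t=i,\ \beta_t<d_t\}\mid\mathcal F_{t-1}\big]\ge c\quad\text{for every }i.$$
In such a round, each bidder has some chance of leading the coalition and losing to the outside bid.

**Assumption 4.1.** Every algorithm bids at least its value, and $\mu>0$ almost surely.

**Assumption 4.2.** For a constant $c>0$, the first $\lfloor c\sqrt T\rfloor$ rounds are $c$-contested.

By the *mirror-descent setting* we mean the model of [8] with possibly different value distributions. The values are independent and atomless, and each value and the outside bid have support $[0,\bar v]$. Bidder $i$ bids $(1+1/\lambda_{i,t})v_{i,t}$, where
$$h'(\lambda_{i,t})=h'(1)-\alpha U^I_{i,t-1},\qquad\alpha=\Theta(1/\sqrt T),$$
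and $h'$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. Her *bid factor* $1+1/\lambda_{i,t}$ is thus $f(\alpha U^I_{i,t-1})$ for a fixed increasing, unbounded function $f>1$.

**Observation 4.1.** *Both assumptions hold in the mirror-descent setting. Moreover, a round in which all bid factors are at most $k$ is $c(k)$-contested for some $c(k)>0$.*

*Proof.* Full support gives $\mu>0$ almost surely. The event $k\max_{j\ne i}v_j<v_i<d/k$ has positive probability, and on it bidder $i$ leads and loses. Since $U^I_{i,t}\le t$, the bid factors are bounded by a constant for $t\le\sqrt T$. ∎

The mechanism takes a *reserve* $R\in[0,T]$, which it tries to set aside in every coordinate.

> **Algorithm 2: Self-Financed Coordination**
>
> Set $S=\max\{32L,\sqrt T/L\}$, $Z=K+R$, $r=2L$ and $\gamma=48L/S+L\sqrt{W/T}$.
>
> **Stage 1 (seed).** Call a bidder *eager* if her accumulated utility surplus is at least $S+1$ and her accumulated value surplus is below $S$. If the leader is eager, she bids $1$. Otherwise, copy. End the stage when all $2N$ accumulated surpluses are at least $S$.
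>
> **Stage 2 (compound).** Start a ledger $s=S\mathbf 1$. While $S/2\le\min_ks_k<Z$, do the following in each round.
> - Let $w_t$ be the probability vector with $w_{t,k}\propto s_k^{-r-1}$.
> - If $\hat\Gamma_t(w_t)\ge\gamma+6\varepsilon_t$, the round is *active*: play $\mathrm{BR}_t(w_t)$ and add $\delta_t$ to $s$.
> - Otherwise, copy and leave $s$ unchanged.
>
> If the stage ends with $\min_ks_k<S/2$, it *fails*: copy in all remaining rounds.
>
> **Stage 3 (optimize).** Otherwise, copy until the next window begins, and then run Algorithm 1.

**Theorem 4.1.** *Algorithm 2 has the following properties.*

*(a) For all algorithms, all input sequences, and all $i$ and $t$,*
$$V_{i,t}\ge V^I_{i,t}\qquad\text{and}\qquad U_{i,t}\ge U^I_{i,t}.$$

*(b) Suppose Assumptions 4.1 and 4.2 hold and $T\ge T_0(N,c)$. For all $\sigma,\sigma'\in(0,1]$, the regret is at most*
$$\mathrm{Err}=\frac{CN}{\sigma\sigma'}\Big(L^2\sqrt T+L\sqrt{WT}+R\Big)+T\Pr[\mu<\sigma]+\frac{2NT}{\sigma}\Pr[\mu<\sigma'],$$
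*where $C$ is an absolute constant.*

*(c) Under the same conditions, for every $i$, both $\mathbb E[V_{i,T}-V^I_{i,T}]$ and $\mathbb E[U_{i,T}-U^I_{i,T}]$ are at least $R(\mathrm{OPT}_W-\mathrm{Err})/T$.*

Fix $N,F,D,c$. Taking first $\sigma$ and then $\sigma'$ small shows that **the regret is $o(T)$ whenever $W=o(T/\log^2T)$ and $R=o(T)$**. If $\mu\ge\mu_0>0$ almost surely and $R=0$, the regret is $\tilde O(N\sqrt{WT}/\mu_0^2)$.

Theorem 6.1 will show that $\mathrm{OPT}_T$ is unattainable in general. It is attainable when the independent run has stable averages. Put
$$z^\star=\frac1T\,\mathbb E\sum_tz_t(d_t),\qquad z_J=\frac1{|J|}\,\mathbb E\Big[\sum_{t\in J}z_t(d_t)\,\Big|\,\mathcal F_J\Big].$$
We say that the run *settles* if $\sum_J|J|\,\mathbb E\|z_J-z^\star\|_\infty=o(T)$. This permits cycles that are short compared with $W$.

**Corollary 4.1.** *Suppose Assumptions 4.1 and 4.2 hold, $W=o(T/\log^2T)$, $R=o(T)$, and the independent run settles. Then Algorithm 2 has gain at least $\mathrm{OPT}_T-o(T)$.*

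The proof is in Appendix B.4.

### 4.1 Proof of Theorem 4.1

We use three lemmas, proved in Appendix B. The first shows that Stage 1 is short.

**Lemma 4.1.** *Suppose Assumption 4.1 holds. Let $S>0$ and $n\le T$ satisfy $S+1+\sqrt{nL}\le c^2n/10$. With probability at least $1-1/T$, if the first $n$ rounds are $c$-contested, then Stage 1 ends by round $n$.*

Stage 2 may last until round $T$. The second lemma shows that, while it lasts, little weighted surplus is available and the weights move little.

**Lemma 4.2.** *Assume (1). Stage 2 fails with probability at most $1/T$. With sums over the rounds of Stage 2,*
$$\mathbb E\sum_t\Gamma_t(w_t)\le\gamma T+18\sqrt{LT}+4(Z+2),\qquad \mathbb E\sum_t\|w_{t+1}-w_t\|_1\le\frac{48L\ln(Z+2)}{\gamma}.$$

The weights may nearly vanish on some value coordinates, so this does not yet bound total value. The third lemma closes the gap, using the savings that overbidding creates.

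**Lemma 4.3.** *Suppose Assumption 4.1 holds, and let $\theta=\sigma/(2N)$. For every positive probability vector $w$ there is a vector $w'\ge\theta\mathbf 1_V$, depending only on $w$ and $\theta$, such that for every round $t$ and action $a$,*
$$w'\cdot\bar\delta_t(a)\le\frac4{\sigma'}\Gamma_t(w)+\theta\,\mathbb I\{\mu_t<\sigma\}+\mathbb I\{\mu_t<\sigma'\}.$$

**Part (a).** In Stage 1, a raised bid changes the outcome only when the independent run loses. It then adds value and costs an eager bidder at most $1$ in utility, so all surpluses stay nonnegative. In Stage 2, the accumulated surplus is at least the ledger, whose entries stay at least $S/2-2>0$. Stage 3 starts with at least $K+R$ in every coordinate and loses at most $K$.

**Part (b).** Work with the idealized mechanism and fix a $W$-harmless $\mathcal G$. Classify each window by the state of the mechanism at its start. The gain of $\mathcal G$ is at most $1$ per round.

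For large $T$, Lemma 4.1 applies with $n=\lfloor c\sqrt T\rfloor$. The expected gain of $\mathcal G$ in Stage 1 windows is therefore at most $\sqrt T+W+1$. By Lemma 4.2, its expected gain in windows after a failure is at most $1$.

For a Stage 2 window $J$, let $w_J$ be the weight vector in its first round. This vector is $\mathcal F_J$-measurable. Since $\mathcal G$ is harmless and $w_J'\ge\theta\mathbf 1_V$,
$$\theta\,\mathbb E[G_J^{\mathcal G}\mid\mathcal F_J]\le\mathbb E\Big[\sum_{t\in J}w_J'\cdot\bar\delta_t(a_t^{\mathcal G})\,\Big|\,\mathcal F_J\Big].$$
By Lemma 4.3, the expected gain of $\mathcal G$ in Stage 2 windows is at most
$$\frac{8N}{\sigma\sigma'}\,\mathbb E\sum_J\sum_{t\in J}\Gamma_t(w_J)+T\Pr[\mu<\sigma]+\frac{2NT}{\sigma}\Pr[\mu<\sigma'].\tag{3}$$

On probability vectors, $\Gamma_t$ is at most $2$ and is $2$-Lipschitz in $\ell_1$. At most $W$ rounds of these windows come after Stage 2 ends. Hence
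$$\sum_J\sum_{t\in J}\Gamma_t(w_J)\le\sum_t\Gamma_t(w_t)+2W\sum_t\|w_{t+1}-w_t\|_1+2W,$$
where the sums on the right run over the rounds of Stage 2. By Lemma 4.2 and $\ln(Z+2)=O(L)$, the expectation is
$$O\big(LT/S+L\sqrt{WT}+R\big).$$

For a suitable $C$, the expected gain of $\mathcal G$ outside Stage 3 windows is thus at most $\mathrm{Err}-3$. Our total gain there is nonnegative by (a). In Stage 3 windows we lose at most $2$ against $\mathcal G$, by Section 3.1. Idealization costs at most $1$.

**Part (c).** Let $\pi$ be the probability that the idealized mechanism has a Stage 3 window. The bound just proved gives $\mathrm{OPT}_W\le\mathrm{Err}-3+\pi T$. The real mechanism therefore reaches Stage 3 with probability at least $\pi-1/T\ge(\mathrm{OPT}_W-\mathrm{Err})/T$. Every final surplus is at least $R$ on that event and is nonnegative otherwise. ∎

**Remark 4.1.** Assumption 4.2 can be exchanged for a very small allowance. Skip Stage 1 and use any $S\in[32L,T]$. The mechanism then has allowance $S$. The proof of (b) changes only in that our gain before Stage 3 is at least $-NS$, so $L^2\sqrt T$ becomes $LT/S+S$. With $S=32L^2$, the $o(T)$ regret guarantee holds for *all* overbidding algorithms whenever $\mu>0$ almost surely.

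**Remark 4.2.** With allowance zero, Assumption 4.2 cannot simply be dropped. Take two bidders with independent $U[0,1]$ values and $d_t=0$. They take turns bidding $1$ while the other bids her value. By induction, property (a) forces every item to go to its leader, so the gain is zero. For even $T$, giving each item to its highest-value bidder is $2$-harmless and gains $T/6$.

## 5 Coordination Strictly Benefits Every Bidder

If one bidder wins every item in the independent run, nobody can gain value without harming her. In this section we show that a simple condition excludes this obstacle.

**Assumption 5.1 (No dominant bidder).** For every $i$, $\ \mathbb E\,v_i<\mathbb E\max\{d,\max_{j\ne i}v_j\}$.

In the mirror-descent setting this holds automatically for i.i.d. values, since $\mathbb E\max\{d,v_j\}>\mathbb E\,v_j=\mathbb E\,v_i$.

**Lemma 5.1.** *In the mirror-descent setting under Assumption 5.1, there is a constant $k$ such that, for large $T$, all bid factors stay at most $k$ with probability at least $1-1/T$.*

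The proof is in Appendix C.

**Theorem 5.1.** *Consider the mirror-descent setting under Assumption 5.1. For every sufficiently small constant $\rho>0$ and all large $T$, the following hold.*

*(a) Run Stage 1 with $S=\rho T$ and then copy. This mechanism has allowance zero and needs no feedback beyond its own allocations and payments. With probability at least $1-2/T$, every bidder ends at least $\rho T$ ahead in both value and utility.*

*(b) Run Algorithm 2 with $R=\rho T$ and $W=o(T/\log^2T)$. Every bidder gains $\Omega(T)$ in both expected value and expected utility. The regret is at most $(\epsilon(\rho)+o(1))T$, where $\epsilon(\rho)\to0$ as $\rho\to0$.*

*Proof.* By Lemma 5.1 and Observation 4.1, for some constant $c>0$, all rounds are $c$-contested with probability at least $1-1/T$.

For (a), apply Lemma 4.1 with $n=T$ and $\rho<c^2/10$. The submitted bid is always at least $\min\{\beta_t,1\}$. If it wins, the payment reveals $d_t$. If it loses, so does the independent run. In both cases the simulation can continue.

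For (b), consider the mechanism in which the leader bids $1$ with probability $\mu_t$ and copies otherwise. By overbidding, her expected saving is at least $\mu_t$, which covers the expected cost of raising. So this mechanism is $W$-harmless.

In a contested round it gains at least $\mathbb E[\mu_t^2\,\mathbb I\{\beta_t<d_t\}\mid\mathcal F_{t-1}]\ge c^2$, by $v_{o_t,t}\ge\mu_t$ and Jensen's inequality. Hence $\mathrm{OPT}_W\ge c^2(T-1)$. Choosing $\sigma$, then $\sigma'$, then $\rho$ small makes $\limsup\mathrm{Err}/T$ arbitrarily small. Now apply Theorem 4.1(b) and (c). ∎

## 6 The Rates Are Tight

**Theorem 6.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Whenever $W$ divides $T$, there is a two-bidder instance satisfying Assumptions 4.1 and 4.2, with $\mu\ge3/16$ and $c=1/128$, in which every mechanism with allowance $K'\le c_0T$ has regret at least*
$$c_0\sqrt{WT}\,\exp\Big(-\frac{C_0K'^2}{WT}\Big).$$
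*This holds even if the mechanism knows the distributions and the algorithms.*

The proof is in Appendix D. The theorem has three consequences.

- Allowance zero forces regret $\Omega(\sqrt{WT})$. So Theorem 4.1 is tight in $W$ and $T$, up to logarithms, when the margin is bounded below.
- When $4WL\le T$, constant regret requires allowance $\Omega(\sqrt{WT\log T})$. So the allowance in Theorem 3.1 has the optimal order for fixed $N$.
- For $W=T$, every sublinear allowance forces linear regret. So Corollary 4.1 needs some condition on the independent run.

## 7 Discussion

We showed that a heterogeneous coalition can protect each member on every sample path while attaining asymptotically optimal value, without knowing the distributions or transferring money. Several questions remain.

- *Censored feedback.* Theorem 5.1(a) does not need to see outside bids that beat the coalition, but our optimality results do. The best gain without this information is open.
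- *Reactive outside bidders.* We compare the two runs on the same outside bids. If outsiders react to the coalition, simulating the independent run requires a model of their behavior.
- *Rates without a margin.* When $\mu$ is not bounded below, the rate in Theorem 4.1 depends on its lower tail. We have not shown this dependence to be tight.

## A Omitted Proofs in Section 3

**Proof of Lemma 3.1.** For every $b$ and $d$,
$$w\cdot y_t((i,b),d)\le\big((p_i+q_i)v_{i,t}-q_id\big)_+=w\cdot y_t(a^i,d).$$
So one of the actions $a^i$ attains $\Gamma_t(w)$.

By integration by parts and (1), the expectations of a function under $D$ and $\hat D_t$ differ by at most $\varepsilon_t$ times its total variation on $[0,1]$. The function $w\cdot y_t(a^i,\cdot)$ has variation at most $q_i$. The term $w\cdot z_t$ cancels when two actions are compared, which proves the first claim.

If $\|w\|_1=1$, then $w\cdot z_t(\cdot)$ has variation at most $2$. Thus $|w\cdot\hat\delta_t(a^i)-w\cdot\bar\delta_t(a^i)|\le3\varepsilon_t$ for every $i$, which proves the second claim. ∎

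## B Omitted Proofs in Section 4

Under Assumption 4.1, $\min\{\beta_t',1\}\ge v_{j,t}$ for every $j\ne o_t$. Therefore
$$\mathbb E_{d\sim D}(\min\{\beta_t',1\}-d)_+\ge\mu_t.\tag{4}$$

### B.1 Proof of Lemma 4.1

Run the Stage 1 rule for $n$ rounds, ignoring its stopping condition, and fix a bidder $i$. In a contested round, her conditional expected saving is at least $c$, by (4). She receives the saving whether or not she raises her bid. If she is eager, her conditional expected value surplus in that round is also at least $c$, because $v_{i,t}\ge\mu_t$.

Both increments lie in $[0,1]$. Put $x=\sqrt{nL}$. By the maximal Azuma–Hoeffding inequality, except with probability $2Ne^{-2L}\le1/T$, none of these $2N$ cumulative sums ever falls $x$ below the sum of its conditional means. Assume this event, and assume that all $n$ rounds are contested.

Bidder $i$'s value surplus never exceeds $S+1$. So she is eager in at most $(S+1+x)/c\le cn/10$ rounds, each of which costs at most $1$ in utility. After any round $t\ge n/2$, her utility surplus is therefore at least
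$$cn/2-x-cn/10\ge S+1.$$
If her value surplus were still below $S$ after round $n$, she would have been eager in all of the last $\lfloor n/2\rfloor>cn/10$ rounds. This is a contradiction, so all surpluses are at least $S$ after round $n$. ∎

### B.2 Proof of Lemma 4.2

If $Z\le S$, the stage is empty. Otherwise, define
$$\Phi=\sum_ks_k^{-r},\qquad\Lambda=\sum_ks_k^{-r-1},\qquad\Psi=\Phi^{-1/r}.$$
Since $2^r\ge e^L$, we have $2N\le2^r/T$. Thus $\Psi$ starts at $(2N)^{-1/r}S\ge1$. It always satisfies $\Psi\le\min_ks_k\le Z+2$. The power-mean inequality gives
$$\Lambda\ge(2N)^{-1/r}\Phi^{1+1/r}\ge\frac{\Phi}{2\Psi}.$$

**Step 1: Drift.** Consider an active round, and put $x=\delta_{t,k}/s_k$. Then $|x|\le4/S\le1/(2(r+2))$, so Bernoulli's inequality gives $(1-|x|)^{-r-2}\le2$. By Taylor's theorem,
$$(1+x)^{-r}\le1-rx+r(r+1)x^2.$$
Also $(r+1)\delta_{t,k}^2/s_k\le24L/S\le\gamma/2$. Multiplying by $s_k^{-r}$ and summing over $k$ yields
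$$\Delta\Phi\le-r\Lambda\,(w_t\cdot\delta_t-\gamma/2).$$
Write $\hat\Gamma=\hat\Gamma_t(w_t)$. By Lemma 3.1 and the activity test, the chosen action satisfies
$$w_t\cdot\bar\delta_t-\gamma/2\ge\hat\Gamma-3\varepsilon_t-\gamma/2\ge\hat\Gamma/2.$$
Therefore
$$\mathbb E_{d_t}\Delta\Phi\le-\frac{r\Phi\hat\Gamma}{4\Psi}.\tag{5}$$

**Step 2: Failure.** Inactive rounds leave $\Phi$ unchanged, so $\Phi$ is a nonnegative supermartingale. It starts at $2NS^{-r}$, and failure requires $\Phi>(S/2)^{-r}$. By Ville's inequality, this has probability at most $2N2^{-r}\le1/T$.

**Step 3: The two sums.** Both $\Psi$ and $\ln\Psi$ are convex functions of $\Phi$. Their tangent inequalities and (5) give, in an active round,
$$\mathbb E_{d_t}\Delta\Psi\ge\frac{\hat\Gamma}4,\qquad\mathbb E_{d_t}\Delta\ln\Psi\ge\frac{\gamma}{4\Psi}.$$
Summing over active rounds,
$$\mathbb E\sum_{\text{active}}\hat\Gamma_t(w_t)\le4(Z+2),\qquad\mathbb E\sum_{\text{active}}\frac1\Psi\le\frac{4\ln(Z+2)}{\gamma}.$$

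By Lemma 3.1, every round of the stage satisfies
$$\Gamma_t(w_t)\le\hat\Gamma_t(w_t)\,\mathbb I\{t\text{ is active}\}+\gamma+9\varepsilon_t.$$
This proves the first bound.

Finally, $w_t$ is the softmax of $-(r+1)\ln s$. The softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, because its derivative in direction $\xi$ has norm $\sum_kw_k|\xi_k-w\cdot\xi|\le\|\xi\|_\infty$. An active round changes each $\ln s_k$ by at most $4/s_k\le4/\Psi$, and so moves $w_t$ by at most $12L/\Psi$. Inactive rounds do not move it. This proves the second bound. ∎

### B.3 Proof of Lemma 4.3

Write $w=(p,q)$, and call bidder $i$ *light* if $p_i<\theta$. Obtain $w'$ by replacing $(p_i,q_i)$ with $(\theta,0)$ for every light bidder.

Fix a round with leader $o$. Put $M=\sup_aw\cdot\bar y_t(a)\in[0,1]$ and $\Gamma=\Gamma_t(w)=M-w\cdot\bar z_t$. An action involves only one bidder, so
$$w'\cdot\bar y_t(a)\le\max\{M,\theta\}.$$
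Some bidder has $p_i+q_i\ge1/N$. If she alone bids her value, her expected value and utility are both at least $\mu_t$. Hence $M\ge\mu_t/N$, and so
$$\mu_t\ge\sigma\quad\Longrightarrow\quad M\ge2\theta.\tag{6}$$

*Case 1: the leader is not light.* Then $w'\cdot\bar z_t=w\cdot\bar z_t$. By (6),
$$w'\cdot\bar\delta_t(a)\le\Gamma+(\theta-M)_+\le\Gamma+\theta\,\mathbb I\{\mu_t<\sigma\}.$$

*Case 2: the leader is light.* Then $w'\cdot\bar z_t\ge0$, so $w'\cdot\bar\delta_t(a)\le\max\{M,\theta\}\le1$. This suffices if $\mu_t<\sigma'$.

Otherwise, the copy action and (4) give $\Gamma\ge q_o\sigma'$. Hence
$$M=\Gamma+w\cdot\bar z_t\le\Gamma+\theta+q_o\le\theta+2\Gamma/\sigma'.$$
So $\max\{M,\theta\}\le\theta+2\Gamma/\sigma'$, which suffices if $\mu_t<\sigma$. If $\mu_t\ge\sigma$, then (6) forces $\theta\le2\Gamma/\sigma'$, and the bound is at most $4\Gamma/\sigma'$. ∎

### B.4 Proof of Corollary 4.1

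By Theorem 4.1, it suffices to prove $\mathrm{OPT}_T\le\mathrm{OPT}_W+o(T)$. Let $\mathcal Y$ be the bounded convex set of expected outcomes of stationary rules. As in Corollary 3.1, the average expected outcome $y$ of a $T$-harmless mechanism lies in $\mathcal Y$. It also satisfies $y\ge z^\star$.

Fix $\epsilon\in(0,1)$. Since $\mathrm{OPT}_W\ge0$, we may assume $\mathbf 1_V\cdot(y-z^\star)>\epsilon$. Choose $\sigma,\sigma'$ such that $\Pr[\mu<\sigma]+\Pr[\mu<\sigma']/\theta\le\epsilon/2$.

Average Lemma 4.3 over all rounds, using the stationary rule with outcome $y$. The action attaining $\Gamma_t(w)$ depends only on $v_t$. So for every positive probability vector $w$,
$$\theta\epsilon\le w'\cdot(y-z^\star)\le\frac4{\sigma'}\sup_{y'\in\mathcal Y}w\cdot(y'-z^\star)+\frac{\theta\epsilon}2.$$
The supremum is thus at least $\phi=\theta\epsilon\sigma'/8$, which does not depend on $T$. By continuity, this holds for all probability vectors. The minimax theorem gives $y'\in\mathcal Y$ with $y'\ge z^\star+(\phi/2)\mathbf 1$.

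Use the stationary rule with outcome $(1-\epsilon)y+\epsilon y'$ in every window with $\|z_J-z^\star\|_\infty\le\epsilon\phi/2$, and copy in the others. This mechanism is $W$-harmless. Since the run settles, Markov's inequality shows that it copies in $o(T)$ rounds in expectation. Its expected total value is at least $T\,\mathbf 1_V\cdot y-\epsilon T-o(T)$. As $\epsilon$ is arbitrary, the claim follows. ∎

## C Omitted Proofs in Section 5

**Proof of Lemma 5.1.** Let $2\kappa\in(0,1]$ be the smallest gap in Assumption 5.1. Define
$$E_i=\{v_i>\bar v/2>d,\ \text{ and }\ \bar v/4<v_j<\bar v/2\text{ for all }j\ne i\}.$$
Put $H=2/\min_i\Pr[E_i]$ and $k_0=4(H+1)/\bar v$. Choose $u>0$ such that $f(u)>k_0$ and $\Pr[f(u)v_i\le k_0]\le\kappa$ for all $i$. Let $\zeta=\kappa/H^2$.

Fix a round $t$ and condition on the past. Put $X_j=\exp(\zeta(U^I_{j,t-1}-u/\alpha))$, and let bidder $i$ attain $X=\max_jX_j$. She has the largest bid factor. Let $g_j$ be bidder $j$'s utility in the round, clipped below at $-H$. At most one $g_j$ is nonzero, and $g_j\le1$. We claim that
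$$\mathbb E\sum_jX_jg_j\le2-\kappa X.\tag{7}$$
This is immediate if $X\le1$. If $X>1$, bidder $i$'s factor exceeds $f(u)$, and there are two cases.

- *All other factors are at most $k_0$.* Then $X_j\le1$ for $j\ne i$, so these bidders contribute at most $1$. Bidder $i$ wins with probability at least $1-\kappa$, and then pays at least $\max\{d,\max_{j\ne i}v_j\}$. Hence $\mathbb E\,g_i\le-2\kappa+\kappa=-\kappa$.
- *Another factor exceeds $k_0$.* On $E_i$, bidder $i$ wins and pays at least $H+1$, so $g_i=-H$. Off $E_i$, the sum is at most $X$. Its expectation is at most $X(1-H\Pr[E_i])\le-X$.

This proves (7).

Let $\Xi=\sum_jX_j$. Using $e^x\le1+x+x^2$ for $x\le1$,
$$\mathbb E\,\Delta\Xi\le\zeta(2-\kappa X)+\zeta^2H^2X\le2.$$
Initially $\Xi\le N$. Apply Ville's inequality to $\Xi$ plus twice the number of remaining rounds. The probability that $\Xi$ ever reaches $e^{\zeta/\alpha}$ is at most $(N+2T)e^{-\zeta/\alpha}$, which is below $1/T$ for large $T$. Outside this event, $\alpha U^I_{j,t}\le u+1$ for all $j$ and $t$. We may therefore take $k=f(u+1)$. ∎

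## D Omitted Proofs in Section 6

**Proof of Theorem 6.1.**

**Step 1: The instance.** Let $v_1=1/2$, let $v_2$ be uniform on $\{1/4,3/4\}$, and let $d$ be $0$ with probability $3/4$ and $1$ otherwise. Bidder 2 always bids $4/5$. At the start of each window, bidder 1 draws $\pi$ uniformly from $\{1/2,5/6\}$. In each round of that window she independently bids $9/10$ with probability $\pi$, and $3/4$ otherwise.

Both bidders overbid, $\mu\ge3/16$, and every round is contested with $c=\frac3{16}\cdot\frac16\cdot\frac14=\frac1{128}$.

Let $\mathcal G$ buy every item for its highest-value bidder. It gives the bidders expected values $1/4$ and $3/8$ per round, and positive expected utilities. Given the history before a window, the independent run gives expected values $1/4$ and $1/8$, and nonpositive utilities. So $\mathcal G$ is $W$-harmless.

**Step 2: Regret from fluctuations.** Let $X$ be the number of bidder 1's independent wins minus the number of rounds with $v_2=1/4$. A mechanism with allowance $K'$ must give her at least $(X-2K')_+$ items for which $v_2=3/4$. Each such item loses $1/4$ against $\mathcal G$, and no round gains against $\mathcal G$. The regret is therefore at least $\frac14\mathbb E(X-2K')_+$.

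**Step 3: Anti-concentration.** The variable $X$ is a sum of $n=T/W$ i.i.d. window contributions. Each has mean zero and absolute value at most $W$. Its conditional mean given $\pi$ is $\pm W/8$, so its variance is at least $W^2/64$.

Let $Q$ be a sum of $j\ge1$ contributions, with variance $\nu^2\ge jW^2/64$. Then $\mathbb EQ^4\le W^2\nu^2+3\nu^4\le67\nu^4$. Hölder's inequality gives $\mathbb EQ_+=\frac12\mathbb E|Q|\ge\nu/18$. By the Paley–Zygmund inequality,
$$\Pr\big[Q\ge W\sqrt j/288\big]\ge1/1296.$$
For $1\le m\le n$, split the windows into $m$ groups, each of size at least $n/(2m)$. By independence,
$$\Pr\big[X\ge\sqrt{mWT}/500\big]\ge1296^{-m}.$$

Take $m=\max\{1,\lceil(2000K')^2/(WT)\rceil\}$, which is at most $n$ when $K'\le T/2000$. Then $2K'\le\sqrt{mWT}/1000$. The regret is at least $1296^{-m}\sqrt{WT}/4000$, which has the stated form. ∎
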